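# A Short Proof of Strong Convergence for the Adaptive Viscosity Subgradient Extragradient Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wairojjana, Younis, ur Rehman, Pakkaranang and Pholasa established the strong convergence of a viscosity subgradient extragradient algorithm whose stepsizes do not use the Lipschitz constant. We give a short, self-contained proof of their theorem. The setting is a solvable variational inequality in a real Hilbert space, with an operator that is monotone on the feasible set and Lipschitz on pairs of points of which at least one is feasible. The viscosity map is a contraction, and its weights tend to zero and have infinite sum. The proof uses one estimate for the two projections and one for the viscosity step. It needs no preliminary bound on the iterates, no lemma on recursive real sequences and no division into monotone and non-monotone cases. An example shows that the Lipschitz condition cannot be confined to the feasible set.

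**Keywords:** variational inequalities; monotone operator; subgradient extragradient method; viscosity method; strong convergence

## 1. Introduction

Let $\mathbb H$ be a real Hilbert space, let $\mathcal C\subset\mathbb H$ be nonempty, closed and convex, and let $F:\mathbb H\to\mathbb H$. The variational inequality problem [1] reads:

$$\text{Find } x\in\mathcal C \text{ such that } \langle F(x),y-x\rangle\ge 0,\quad \forall y\in\mathcal C. \tag{1}$$

We write $S$ for its solution set and impose three conditions:

**(b1)** $S\neq\emptyset$.

**(b2)** $\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y\in\mathcal C$.

**(b3)** There is $L>0$ such that $\|F(x)-F(y)\|\le L\|x-y\|$ for all $x\in\mathbb H$ and $y\in\mathcal C$.

Korpelevich's extragradient method [2] for (1) projects twice onto $\mathcal C$ in each iteration. Censor, Gibali and Reich [3] replaced the second projection by a projection onto a half-space $\mathbb H_n\supset\mathcal C$:

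$$v_n=P_{\mathcal C}[u_n-\zeta F(u_n)],\qquad u_{n+1}=P_{\mathbb H_n}[u_n-\zeta F(v_n)],\qquad 0<\zeta<1/L.$$

Kraikaew and Saejung [4] obtained strong convergence by adding a Halpern step, and Yang, Liu and Liu [5] gave a stepsize rule that does not involve $L$. Wairojjana et al. [6] combined these ideas with Moudafi's viscosity step [7]. The result is Algorithm 1 below, and its strong convergence is their main theorem [6, Theorem 1].

In [6], the Lipschitz condition is printed for $x,y\in\mathcal C$, but inequality (3) of that paper applies it with $x=u_n$, which need not be feasible. Condition (b3) records this use. With the printed condition alone, the theorem is false (Example 1), although our proof covers that condition whenever the iterates stay in $\mathcal C$ (Remark 2).

The proof in [6] first bounds the iterates and identifies their weak cluster points. It then treats two cases, using lemmas of Xu [8] and Maingé [9]. The case distinction can be moved into a lemma of Saejung and Yotkaew [10], as Tan, Liu and Qin [11] do for a related algorithm. General viscosity theorems for sequences of quasinonexpansive mappings are also available [12]. The shortest complete argument of this type that we know is Sulaver's [13, Lemmas 2.1–2.3 and Theorem 3.1], written for a resolvent iteration. It proves boundedness from a recursion for the distance to the limit, derives a second recursion for the squared distance, and applies a lemma on real sequences.

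Here we show directly that, under (b1)–(b3), every sufficiently late step of Algorithm 1 either lands in a prescribed ball around the limit or approaches the limit by a fixed multiple of the viscosity weight. Two observations make the proof short. First, we pair the viscosity step with a unit vector instead of squaring it. The resulting inequality yields boundedness, vanishing residuals and the final contradiction, all at the only indices where they are needed. Second, we keep the extragradient estimate at an arbitrary feasible point, so that it also identifies weak cluster points. Table 1 compares the arguments.

**Table 1.** Components of the proofs. Papers [11,13] treat other iterations, so only components that their methods would also need for Algorithm 1 are listed.

| Component | [6] | [11] | [13] | This paper |
|---|---|---|---|---|
| Preliminary boundedness proof | Claim 1 | Claim 1 | Lemma 2.1 | none |
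| Estimates of the viscosity-type step | three | three | two | one |
| Separate estimate for cluster points | Claim 2 | quoted from [4] | Lemma 2.3 | none |
| Lemmas on real sequences | from [8,9] | from [10] | Lemma 2.2 | none |

Several ingredients are borrowed. Lemma 1 is Minty's lemma. Lemma 2 is the computation of [3,5], with the test point left free as in complexity analyses such as [14]. Dividing a residual by the viscosity weight is a known device, used for example in [13, Lemma 2.2]. Descent outside a small ball is a classical idea for methods with nonsummable steps; see [15] and, for variational inequalities in Euclidean space, compare [16,17]. Our contribution is the way these are combined through the single inequality (9).

Section 2 recalls the background. Section 3 contains the algorithm and the proof. Section 4 gives two examples in closed form.

## 2. Background

We use Banach's contraction principle and the following textbook facts about a nonempty closed convex set $K\subset\mathbb H$ [18]. Every bounded sequence in $K$ has a subsequence converging weakly to a point of $K$. The metric projection $P_K$ is nonexpansive and satisfies

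$$\langle x-P_K(x),\,y-P_K(x)\rangle\le0,\qquad \forall x\in\mathbb H,\ y\in K. \tag{2}$$

Everything else is proved below.

**Lemma 1** (Minty [19])**.** *Under* (b2) *and* (b3),

$$S=\{x\in\mathcal C:\ \langle F(y),y-x\rangle\ge0\ \text{ for all } y\in\mathcal C\}.$$

*In particular, $S$ is closed and convex.*

**Proof.** The inclusion $\subset$ follows from (b2). Conversely, let $x$ belong to the right-hand side and let $y\in\mathcal C$. Testing with $x+t(y-x)$ for $0<t\le1$ gives $\langle F(x+t(y-x)),y-x\rangle\ge0$. Now let $t\to0$. □

## 3. Algorithm and Its Strong Convergence Theorem

---

**Algorithm 1** (Wairojjana et al. [6])

**Step 0:** Choose $u_0\in\mathcal C$, $\zeta_0>0$, $\mu\in(0,1)$, a contraction $f:\mathbb H\to\mathbb H$ with constant $\rho\in[0,1)$, and weights $\beta_n\in(0,1)$ with $\beta_n\to0$ and $\sum_n\beta_n=\infty$. Repeat Steps 1–4 for $n=0,1,2,\dots$

**Step 1:** $v_n=P_{\mathcal C}[u_n-\zeta_nF(u_n)]$.

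**Step 2:** $z_n=P_{\mathbb H_n}[u_n-\zeta_nF(v_n)]$, where

$$\mathbb H_n=\{z\in\mathbb H:\langle u_n-\zeta_nF(u_n)-v_n,\,z-v_n\rangle\le0\}.$$

**Step 3:** $u_{n+1}=\beta_nf(u_n)+(1-\beta_n)z_n$.

**Step 4:** With

$$r_n=\|u_n-v_n\|^2+\|z_n-v_n\|^2,\qquad a_n=2\langle F(u_n)-F(v_n),z_n-v_n\rangle,$$

set $\zeta_{n+1}=\min\{\zeta_n,\mu r_n/a_n\}$ if $a_n>0$, and $\zeta_{n+1}=\zeta_n$ otherwise.

---

**Remark 1.** In [6], the algorithm stops if $u_n=v_n$, in which case $u_n\in S$ by (2). We let it continue, so every nonterminating run of the original is covered.

**Lemma 2.** *Assume* (b2) *and* (b3)*, and put $c=(1-\mu)/2$. Then $\zeta_n$ converges to some $\zeta>0$, and there is $N$ such that*

$$\|z_n-y\|^2+c\,r_n\le\|u_n-y\|^2+2\zeta_n\langle F(y),y-v_n\rangle,\qquad\forall n\ge N,\ y\in\mathcal C. \tag{3}$$

**Proof.** By (b3), $a_n\le2L\|u_n-v_n\|\|z_n-v_n\|\le Lr_n$. Step 4 therefore gives

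$$\min\{\zeta_n,\mu/L\}\le\zeta_{n+1}\le\zeta_n\qquad\text{and}\qquad\zeta_{n+1}a_n\le\mu r_n.$$

Hence $\zeta_n\to\zeta\ge\min\{\zeta_0,\mu/L\}$, and $\mu\zeta_n/\zeta_{n+1}\to\mu<1-c$. It follows that $\zeta_na_n\le(1-c)r_n$ from some index $N$ on.

Let $y\in\mathcal C$. By (2), $y\in\mathbb H_n$. Property (2) of $P_{\mathbb H_n}$ and the membership $z_n\in\mathbb H_n$ give, respectively,

$$\begin{aligned}\langle u_n-z_n,y-z_n\rangle&\le\zeta_n\langle F(v_n),y-z_n\rangle,\\ \langle u_n-v_n,z_n-v_n\rangle&\le\zeta_n\langle F(u_n),z_n-v_n\rangle.\end{aligned}$$

Add these inequalities and use $2\langle p,q\rangle=\|p\|^2+\|q\|^2-\|p-q\|^2$ on the left. The terms $\|u_n-z_n\|^2$ cancel, leaving

$$\|z_n-y\|^2-\|u_n-y\|^2+r_n\le\zeta_na_n+2\zeta_n\langle F(v_n),y-v_n\rangle.$$

Since $\langle F(v_n),y-v_n\rangle\le\langle F(y),y-v_n\rangle$ by (b2), this proves (3). □

**Theorem 1.** *Assume* (b1)–(b3)*. Then the sequences $\{u_n\}$, $\{v_n\}$ and $\{z_n\}$ of Algorithm 1 converge strongly to the unique point $u^*\in S$ with $u^*=P_S(f(u^*))$.*

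**Proof.** By (b1) and Lemma 1, $P_S\circ f$ is a well-defined contraction, so $u^*$ exists and is unique. Put

$$g=f(u^*)-u^*,\qquad d_n=\|u_n-u^*\|,\qquad s_n=\|z_n-u^*\|.$$

By (2),

$$\langle g,w-u^*\rangle\le0,\qquad\forall w\in S. \tag{4}$$

Since $\langle F(u^*),u^*-v_n\rangle\le0$, taking $y=u^*$ in (3) gives

$$0\le c\,r_n\le d_n^2-s_n^2,\qquad\forall n\ge N. \tag{5}$$

**Claim 1:** For each $\varepsilon>0$, all sufficiently large $n$ satisfy

$$d_{n+1}\le\max\{2\varepsilon,\ d_n-(1-\rho)\varepsilon\beta_n\}. \tag{6}$$

Suppose that (6) fails on an infinite set $J$ of indices $n\ge N$. In the proof of this claim, $n$ ranges over $J$ and all limits are taken along $J$. Step 3 can be written as

$$u_{n+1}-u^*=\beta_n[f(u_n)-f(u^*)]+(1-\beta_n)(z_n-u^*)+\beta_ng. \tag{7}$$

Take the inner product of (7) with the unit vector $e_n=(u_{n+1}-u^*)/d_{n+1}$. Because (6) fails, we get

$$d_n-(1-\rho)\varepsilon\beta_n<d_{n+1}\le\rho\beta_nd_n+(1-\beta_n)s_n+\beta_n\langle g,e_n\rangle. \tag{8}$$

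Rearranging and dividing by $\beta_n$ yields

$$(1-\rho)(d_n-\varepsilon)+\frac{1-\beta_n}{\beta_n}\,(d_n-s_n)<\langle g,e_n\rangle\le\|g\|. \tag{9}$$

The second term on the left is nonnegative by (5), so $d_n$ is bounded on $J$. The first term is at least $-\varepsilon$ and $\beta_n\to0$, so $d_n-s_n\to0$. Then (5) gives $r_n\to0$. Also $u_{n+1}-z_n=\beta_n[f(u_n)-z_n]\to0$, because $f(u_n)$ and $z_n$ are bounded on $J$. Thus the four points $u_n,v_n,z_n,u_{n+1}$ are bounded on $J$, and their mutual distances tend to zero.

Shrink $J$ so that $v_n\rightharpoonup w\in\mathcal C$. For each $y\in\mathcal C$ we have $\|z_n-y\|^2-\|u_n-y\|^2\to0$, so (3) gives $0\le2\zeta\langle F(y),y-w\rangle$ in the limit. Hence $w\in S$ by Lemma 1.

On the other hand, $u_{n+1}\rightharpoonup w$, $d_{n+1}>2\varepsilon$ and $d_{n+1}-d_n\to0$. Therefore (9) gives

$$\langle g,w-u^*\rangle=\lim d_{n+1}\langle g,e_n\rangle\ge(1-\rho)\liminf d_{n+1}(d_n-\varepsilon)\ge2(1-\rho)\varepsilon^2>0.$$

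This contradicts (4) and proves the claim.

**Claim 2:** The three sequences converge strongly to $u^*$.

Fix $\varepsilon>0$, and let (6) hold for all $n\ge m$. Iterating it gives

$$d_n\le\max\Big\{2\varepsilon,\ d_m-(1-\rho)\varepsilon\sum_{k=m}^{n-1}\beta_k\Big\},\qquad\forall n>m.$$

The sum diverges, so $d_n\le2\varepsilon$ for large $n$. Hence $d_n\to0$. By (5), also $s_n\to0$ and $r_n\to0$, so $u_n$, $z_n$ and $v_n$ all tend to $u^*$. □

**Remark 2.** Condition (b3) was used only for $x\in\mathcal C$ (Lemma 1) and for $x=u_n$ (Lemma 2). If the iterates $u_n$ stay in $\mathcal C$, as they must when $F$ is defined only on $\mathcal C$, then Lipschitz continuity on $\mathcal C$ suffices. Monotonicity was used only between feasible points, whereas inequality (21) of [6] also uses it at $u_n$.

## 4. Illustrations

The first example shows that the Lipschitz condition cannot be restricted to $\mathcal C$ in general. The second shows that $d_n$ may increase infinitely often, so the term $2\varepsilon$ cannot be removed from (6).

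**Example 1.** Let $\mathbb H=\mathbb R$ and $\mathcal C=[0,1]$, and define

$$F(x)=x\,2^{1/(2-x)}\quad(x<2),\qquad F(x)=0\quad(x\ge2).$$

On $\mathcal C$, the function $F$ is increasing and Lipschitz, and $S=\{0\}$. Take $f\equiv2$, $u_0=1$, $\mu=\zeta_0=\frac12$ and $\beta_n=\frac1{n+2}$. We show by induction that

$$u_n=2-\frac1{n+1},\qquad\zeta_n=2^{-n-1}.$$

These formulas hold for $n=0$. If they hold for $n$, then $\zeta_nF(u_n)=u_n$, so $v_n=0$, $\mathbb H_n=\mathbb R$ and $z_n=u_n$. Hence $r_n=2u_n^2$ and $a_n=2^{n+2}u_n^2$, which gives $\zeta_{n+1}=2^{-n-2}$. Finally, $2-u_{n+1}=(1-\beta_n)(2-u_n)=\frac1{n+2}$.

Thus the stopping test is never met, and $u_n\to2\notin\mathcal C$.

**Example 2.** Let $\mathbb H=\mathcal C=\mathbb R$, $F(x)=x$, $f\equiv1$, $u_0=1$ and $\mu=\zeta_0=\frac12$. Conditions (b1)–(b3) hold and $u^*=0$. For any admissible weights, induction gives $\zeta_n=\frac12$, $v_n=\frac12u_n$, $z_n=\frac34u_n$ and $\mu r_n/a_n=\frac58$, with

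$$u_{n+1}=\beta_n+\tfrac34(1-\beta_n)u_n>\beta_n.$$

Take $\beta_n=\frac1{n+2}$, except at indices $1\le n_1<n_2<\cdots$, where $\beta_{n_k}=\frac1{k+1}$. Choose these indices successively so that $u_{n_k}<\frac1{k+1}$. This is possible because, by Theorem 1, a run with finitely many exceptional weights tends to $0$.

The resulting weights tend to zero and satisfy $\beta_n\ge\frac1{n+2}$, so they are admissible. For every $k$ we have $d_{n_k+1}>\frac1{k+1}>d_{n_k}$.
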